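\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\rO}{\mathrm{O}}
\newcommand{\ro}{\mathrm{o}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
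\newcommand{\cI}{\mathcal{I}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sP}{\mathsf{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arccot}{arccot}

\title{The smallest eigenvalues of the elliptical model\\ with arbitrary radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest eigenvalues of $Q=\sum_{i=1}^n\xi_i^2\,T\mathbf u_i\mathbf u_i^*T^*$, where the $\mathbf u_i$ are independent and uniform on the unit sphere of $\R^p$. From the radii $\xi_i$ and the matrix $\Sigma=T^*T$ we compute a centering, a scale and a number $K$. For all $n>p$, all positive radii and all positive definite $\Sigma$, the normalized smallest eigenvalue is within $CK^{-1/16}$ of the Tracy--Widom law in Kolmogorov distance, with a universal constant $C$. In particular, if $p/n$ stays in a compact subset of $(0,1)$ and $\Sigma$ satisfies the usual edge regularity condition, the Tracy--Widom law holds, around a random edge, for every radial distribution on $(0,\infty)$. For $\Sigma=I$ and $p\to\infty$ we show that $K\to\infty$ is also necessary, and we find all other limit laws. They form an infinite-dimensional family containing the Bessel hard edges and the finite Gaussian orthogonal ensembles. The proof rests on a comparison principle for symmetric functions and requires no local law for $Q$.
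\end{abstract}

\section{Introduction}

The stability of any procedure that inverts a sample covariance matrix
\[
Q=\sum_{i=1}^n\mathbf y_i\mathbf y_i^*,\qquad \mathbf y_i\in\R^p,\quad n\ge p,
\]
depends on its smallest eigenvalue. When $\mathbf y_i=\Sigma^{1/2}\mathbf x_i$ and $\mathbf x_i$ has i.i.d.\ entries, two limit laws for this eigenvalue are classical. If $p/n$ stays away from $0$ and $1$, the limit is the Tracy--Widom (TW) law. This is proved in \cite{FS} for $\Sigma=I$, and in \cite{FJ,HHN,KY} for matrices $\Sigma$ that produce a regular edge. If $n-p$ is fixed and $\Sigma=I$, the limit is a hard edge law of Bessel type \cite{Edelman,RR,TVhard}.

This paper concerns elliptical observations
\begin{equation}\label{eq_model}
\mathbf y_i=\xi_iT\mathbf u_i,\qquad T^*T=\Sigma,
\end{equation}
where the directions $\mathbf u_i$ are independent and uniform on $\mathbb S^{p-1}$ and the radii $\xi_i>0$ are independent of them. The global spectrum was described in \cite{ElKaroui}. For the \emph{largest} eigenvalue, the TW law was obtained in \cite{Wen} when the radii concentrate. Ding and Xie \cite{DX}, whose paper is our starting point, proved it for radii that do not concentrate. They assume that $p\asymp n$, that the radial law has bounded support with a power behavior at its endpoint, and that the spectral edge is regular. Some such assumptions are needed, since other radial laws lead to Fr\'echet, Gumbel and Weibull limits \cite{DXYZ}.

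Much less is known about the \emph{smallest} eigenvalue. The closest result is that of Fan and Johnstone \cite{FJ}, which applies to Gaussian directions, $\Sigma=I$, bounded radii and $p\asymp n$, provided that the edge is regular. Recent universality theorems for columns with dependent coordinates \cite{ChenLyu,QFC,Nonlinear} treat regular edges, and do not cover radii whose relative fluctuations are of order one. For square matrices with an arbitrary covariance, \cite{Haggblom} studies the probability that the smallest eigenvalue is atypically small.

We give a bound at the lower edge in which nothing is assumed about the radii, about $\Sigma$, or about the relative size of $n>p$. The distance to the TW law is at most $CK^{-1/16}$ for an explicit effective dimension $K$ (Theorem \ref{thm_main}). In the proportional regime, a matrix $\Sigma$ whose lower edge is regular for Gaussian data then gives the TW law for every radial distribution (Corollary \ref{cor_iid}). This includes Student and Cauchy samples. For $\Sigma=I$ we determine every limit law that the radii can produce, and we show that the TW law appears exactly when $K\to\infty$ (Theorem \ref{thm_class}).

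The results are stated in Section \ref{sec_results}. Section \ref{sec_prelim} contains two deterministic lemmas and the facts that we quote. The TW law is proved in Section \ref{sec_proofs}, and the classification in Appendix \ref{sec_app}.

\section{Definitions and main results}\label{sec_results}

\subsection{The model and its lower edge}

Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $Q$ in the model \eqref{eq_model}. Eigenvalues are always listed in increasing order. By rotational invariance we take $T=\Sigma^{1/2}$ and $\Sigma=\diag(\sigma_1,\dots,\sigma_p)$, where $\sigma_1\ge\dots\ge\sigma_p>0$. The radii are deterministic unless we say otherwise; random radii are handled by conditioning.

Suppose that $n>p$. For $m\in(p,n)$ define $f=f(m)\in(0,\sigma_p)$ and $g=g(m)>0$ by
\begin{equation}\label{eq_fg}
\sum_{\mu=1}^p\hat a_\mu=\sum_{i=1}^n\hat b_i=m,\qquad\text{where}\quad
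\hat a_\mu=\frac{\sigma_\mu}{\sigma_\mu-f},\quad \hat b_i=\frac{\xi_i^2}{\xi_i^2+g}.
\end{equation}
We write $|\cdot|$ for the Euclidean norm.

\begin{lemma}\label{lem_edge}
The function $mf(m)g(m)$ has exactly one critical point in $(p,n)$. It is the maximum, and it is characterized by $|\hat a|\,|\hat b|=m$.
\end{lemma}
\begin{proof}
The function is positive and tends to zero at both endpoints. Let $\hat A_k=\sum\hat a_\mu^k$ and $\hat B_k=\sum\hat b_i^k$. Since $\mathrm d\hat a_\mu/\mathrm d\log f=\hat a_\mu(\hat a_\mu-1)$ and $\mathrm d\hat b_i/\mathrm d\log g=-\hat b_i(1-\hat b_i)$, its logarithmic derivative is $m^{-1}+(\hat A_2-m)^{-1}-(m-\hat B_2)^{-1}$. This vanishes exactly when $\hat A_2\hat B_2=m^2$. Now $\hat B_2$ is strictly increasing in $m$, and $m\hat A_3\ge\hat A_2^2$ gives
\[
\frac{\mathrm d\log\hat A_2}{\mathrm dm}=\frac{2(\hat A_3-\hat A_2)}{\hat A_2(\hat A_2-m)}\ge\frac2m .
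\]
Hence $\hat A_2\hat B_2/m^2$ is strictly increasing.
\end{proof}

\begin{definition}[Edge, scale and effective dimension]\label{def_K}
At the critical point let $a=\hat a/|\hat a|$ and $b=\hat b/|\hat b|$, with power sums $A_k=\sum_\mu a_\mu^k$ and $B_k=\sum_ib_i^k$. Put $a_{\max}=\max_\mu a_\mu$ and
\begin{equation}\label{eq_K}
\lambda_-=\frac{mfg}{p},\qquad \delta=(A_3-B_3)^{1/3},\qquad
\gamma=\frac{\lambda_-\,\delta}{B_1-A_1},\qquad K=\frac{\delta^3}{a_{\max}^3}.
\end{equation}
For $n=p$ we set $K=0$.
\end{definition}

The numbers in \eqref{eq_K} are positive by Lemma \ref{lem_det} below. In the notation of \cite{DX}, the pair $(m_{1n},m_{2n})=(1/g,-1/f)$ solves the self-consistent system at $z=\lambda_-$. When $\Sigma=I$, the definition reduces to
\begin{equation}\label{eq_null}
\sum_i\hat b_i^2=p,\qquad \lambda_-=\frac gp\sum_i\hat b_i(1-\hat b_i),\qquad
K=\sum_i\hat b_i^2(1-\hat b_i),\qquad \gamma=\frac gpK^{1/3}.
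\end{equation}
Here $K$ is a weighted count of the observations whose squared radius is comparable to $g$. Much larger and much smaller radii receive little weight.

The following assumption is used only in Corollary \ref{cor_iid}.

\begin{assumption}\label{assum_reg}
For a constant $c_0\in(0,1)$ we have $p<n\le p/c_0$ and
\begin{equation}\label{eq_reg}
\sum_{\mu=1}^p\Big(\frac{\sigma_\mu}{\sigma_\mu-(1-c_0)\sigma_p}\Big)^2\ge n .
\end{equation}
\end{assumption}

Condition \eqref{eq_reg} does not involve the radii. It says that, for constant radii, the critical value of $f$ stays away from $\sigma_p$. This is the usual regularity requirement at the lower edge for Gaussian data \cite{FJ,KY}. For $n=\rO(p)$ it holds, for instance, whenever $\sigma_p$ has multiplicity of order $p$.

Next we describe the limits that occur when $K$ is bounded. Let $\nu\in\mathbb Z$. Let $\alpha=(\alpha_0;\alpha_1\ge\alpha_2\ge\cdots)$ be nonnegative and summable, and let $\beta=(\beta_0;\beta_1\ge\beta_2\ge\cdots)$ be nonnegative and square summable. We put $\rk\alpha=\infty$ if $\alpha_0>0$; otherwise $\rk\alpha$ is the number of nonzero $\alpha_j$. We define $\rk\beta$ in the same way. The triple $(\nu,\alpha,\beta)$ is \emph{admissible} if $\rk\alpha>\nu$ and $\rk\beta\ge-\nu$. Consider the infinite arrays
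\begin{equation}\label{eq_arrays}
\cA=\alpha_0I+\sum_{j\ge1}\alpha_j\mathbf g_j\mathbf g_j^*,\qquad
\cB=\beta_0W+\sum_{j\ge1}\beta_j(\tilde{\mathbf g}_j\tilde{\mathbf g}_j^*-I).
\end{equation}
Here $\mathbf g_j,\tilde{\mathbf g}_j$ are standard Gaussian sequences, and $W$ is a symmetric centered Gaussian array with variance $1$ off the diagonal and $2$ on it, all independent. These arrays are the real analogues of the ergodic matrices of Olshanski and Vershik \cite{OV}. Let $0<\se_1<\se_2<\cdots$ be an independent real Bessel process of index $|\nu|$, that is, the limit in law of the eigenvalues of $qZZ^*$ as $q\to\infty$, where $Z$ is a $q\times(q+|\nu|)$ standard Gaussian matrix \cite{RR}.

\begin{definition}[Generalized hard edge]\label{def_hard}
Let $(\nu,\alpha,\beta)$ be admissible. Let $\cA^\nu$ be the Schur complement in $\cA$ of its leading $\nu\times\nu$ corner if $\nu>0$, and let $\cA^\nu=\cA$ otherwise. Let $\cE$ be the diagonal matrix that lists $\max(-\nu,0)$ zeros and then, in increasing order, the reciprocals of the positive eigenvalues of $(\cA^\nu_{jk}/\sqrt{\se_j\se_k})_{j,k\ge1}$. We denote by $\sL_1\le\sL_2\le\cdots$ the eigenvalues of the form sum $\cE+\cB$. If $\cE$ has finite size, $\cB$ is cut to that size and the remaining $\sL_j$ are $+\infty$.
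\end{definition}

We check in Appendix \ref{sec_app} that this is well defined.

\subsection{Main results}

Let $W_N$ be the $N\times N$ corner of $W$, a matrix from the Gaussian orthogonal ensemble (GOE). For $x\in\R^k$ put
\[
\sP_N(x)=\P\big(N^{1/6}(\lambda_j(W_N)+2\sqrt N)\ge x_j,\ 1\le j\le k\big),\qquad \sP_\infty(x)=\lim_{N\to\infty}\sP_N(x).
\]
For $k=1$ we have $\sP_\infty(x)=F_1(-x)$, where $F_1$ is the TW distribution function for real matrices.

\begin{theorem}\label{thm_main}
There is a universal constant $C$ such that, for all $n>p$, all positive definite $\Sigma$ and all $\xi_1,\dots,\xi_n>0$,
\begin{equation}\label{eq_main}
\sup_{x\in\R}\Big|\P\Big(\frac{\lambda_--\lambda_1}{\gamma}\le x\Big)-F_1(x)\Big|\le CK^{-1/16}.
\end{equation}
Along any sequence of models with $K\to\infty$, for every fixed $k$ and $x\in\R^k$,
\begin{equation}\label{eq_joint}
\P\big(\lambda_j\ge\lambda_-+\gamma x_j,\ 1\le j\le k\big)\to\sP_\infty(x).
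\end{equation}
Both statements also hold if the $\mathbf u_i$ are replaced by independent $\mathcal N(0,p^{-1}I)$ vectors.
\end{theorem}

\begin{corollary}\label{cor_iid}
Let the $\xi_i$ be i.i.d.\ copies of a fixed random variable $\xi$ with values in $(0,\infty)$, and let Assumption \ref{assum_reg} hold. If
\begin{equation}\label{eq_iid}
(n-p)\big/\,\E\min(n,\xi^{-2})\to\infty,
\end{equation}
then $(\lambda_--\lambda_1)/\gamma$ converges in law to $F_1$, and \eqref{eq_joint} holds. When $n-p\ge c_0n$, condition \eqref{eq_iid} holds for every $\xi$, and $K\asymp n$ and $\gamma\asymp\lambda_-n^{-2/3}$ with probability tending to one. When $\E\xi^{-2}<\infty$, it holds as soon as $n-p\to\infty$.
\end{corollary}

\begin{theorem}\label{thm_class}
Let $\Sigma=I$ and $n\ge p\to\infty$, with arbitrary positive radii that may depend on $p$.
\begin{enumerate}
\item[(1)] Suppose that $K$ is bounded. Then every subsequence has a further subsequence, an admissible triple, and constants $\mathsf c_p\in\R$, $\mathsf d_p>0$ such that $((\lambda_j-\mathsf c_p)/\mathsf d_p)_{j\ge1}$ converges to $(\sL_j)_{j\ge1}$ in finite-dimensional distributions. Every admissible triple arises in this way.
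\item[(2)] There exist $\mathsf c_p\in\R$ and $\mathsf d_p>0$ such that $(\mathsf c_p-\lambda_1)/\mathsf d_p$ converges in law to $F_1$ if and only if $K\to\infty$.
\end{enumerate}
Consequently, up to location and scale, the nondegenerate limit laws of $\lambda_1$ are exactly the reflected TW law and the laws of $\sL_1$.
\end{theorem}

\begin{remark}
We add three comments. First, for random radii $\lambda_-$ and $\gamma$ are random, as is the centering in \cite{DX}. Since \eqref{eq_main} is uniform, it also applies to dependent radii that are independent of the directions. For $\Sigma=I$ the radii $\xi_i=|\mathbf y_i|$ are observed, so $\lambda_-$, $\gamma$ and $K$ can be computed from the data.

Second, the choice $\alpha=(1;0)$, $\beta=0$, $\nu\ge0$ gives the Bessel process, and the choice $\alpha=0$, $\beta=(1;0)$, $\nu=-N$ gives the spectrum of $W_N$. Other members of the family occur already for i.i.d.\ radii. If $\Sigma=I$ and $n-p=\nu$ is fixed, Proposition \ref{prop_hard} applies to $p(\sum_i\xi_i^{-2})\lambda_j$. The limit is Bessel when $\E\xi^{-2}<\infty$. When $\xi^{-2}$ has a regularly varying tail of index $\kappa\in(0,1)$, we have $\beta=0$ and $\alpha_0=0$, and $(\alpha_j)_{j\ge1}$ is random with the Poisson--Dirichlet law $\mathrm{PD}(\kappa,0)$ \cite{PY}.

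Third, necessity and the classification are proved only for $\Sigma=I$. We also do not expect the exponent $1/16$ to be optimal. For the largest eigenvalue of matrices with independent entries and $p\asymp n$, the rate $n^{-1/3+\ro(1)}$ is known \cite{SX}.
\end{remark}

The proof of Theorem \ref{thm_main} deforms the radii and $\Sigma$ while keeping the noise fixed. Deformations of a population matrix were used in \cite{LS,FJ}, where they rely on a local law along the whole path and on explicit cancellations between resolvent terms. We use symmetry instead. The expectation of a smooth edge statistic is a symmetric function of $b$ whose fourth derivatives are, up to a small power of $K$, of order $\delta^{-4}$. Up to a small error, such a function depends only on $B_2$ and $B_3$ (Lemma \ref{lem_flat}). So we may make all the $b_i$ equal, at the price of changing their number, and likewise all the $a_\mu$. This leads to a white Wishart matrix, which the same lemma then connects to a GOE matrix. The resolvent bounds that we need are built into the test function and travel with the comparison, a device similar to the one in \cite{TVfour}. They have to be checked only for the GOE. The smoothing of the counting function follows the Green function comparison method of \cite{EYY}.

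\section{Preliminaries}\label{sec_prelim}

We start with some inequalities between the quantities of Definition \ref{def_K}.

\begin{lemma}\label{lem_det}
We have $A_2=B_2=1$, $A_1=|\hat b|\le\sqrt p$ and $B_1=|\hat a|\le\sqrt n$. Moreover,
\begin{gather}
b_i<A_1^{-1}\le a_{\max},\qquad A_1\le B_3^{-1}\le B_1,\label{eq_det1}\\
\delta^3=\sum_\mu a_\mu(a_\mu-A_1^{-1})^2+\sum_ib_i^2(A_1^{-1}-b_i),\label{eq_det2}\\
(A_4-A_3^2)+(B_4-B_3^2)\le a_{\max}\delta^3,\qquad \delta^3\le2a_{\max}(1-A_1/B_1).\label{eq_det3}
\end{gather}
\end{lemma}
\begin{proof}
The first claims and \eqref{eq_det1} follow from Lemma \ref{lem_edge}, from $\hat b_i<1$, from $A_2\le a_{\max}A_1$, and from the Cauchy--Schwarz inequality. The two sums in \eqref{eq_det2} equal $A_3-A_1^{-1}$ and $A_1^{-1}-B_3$. The minimum of $\sum a_\mu^2(a_\mu-t)^2$ over $t$ is $A_4-A_3^2$, and similarly for $b$. Taking $t=A_1^{-1}$ gives the first bound in \eqref{eq_det3}. Finally, $\sum a_\mu(a_\mu-t)^2$ is minimal at $t=A_1^{-1}$, and $a_\mu>B_1^{-1}$. Thus
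\[
A_3-A_1^{-1}\le a_{\max}\sum_\mu a_\mu(a_\mu-B_1^{-1})=a_{\max}(1-A_1/B_1),
\]
while $A_1^{-1}-B_3\le A_1^{-1}(1-A_1/B_1)$.
\end{proof}

The next lemma is the comparison principle. It is a higher order version of the Schur--Ostrowski criterion for Schur convexity \cite{MOA}. We write $P_k(t)=\sum_it_i^k$.

\begin{lemma}[Flattening]\label{lem_flat}
Let $t\in[0,\bar t\,]^n$ be nonzero. There is a vector $t^\flat\in[0,\bar t\,]^n$ with the same $P_2$ and $P_3$ whose positive entries are all equal, except for at most one smaller entry. The positive entries are determined by $P_2$ and $P_3$. The number of equal entries is $\lfloor P_2^3/P_3^2\rfloor$, and there is no smaller entry if $P_2^3/P_3^2$ is an integer.

Let $\cF$ be a symmetric $C^4$ function on $[0,\bar t\,]^{n+1}$. Suppose that its fourth order partial derivatives are bounded by $\Theta$ and that $\partial_i\cF=0$ whenever the $i$th variable is zero. Then
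\[
|\cF(0,t)-\cF(0,t^\flat)|\le2\Theta\big(P_4(t)-P_3(t)^2/P_2(t)\big).
\]
\end{lemma}
\begin{proof}
Let $\mathsf D_{ij}\varphi=(\varphi-\varphi\circ\pi_{ij})/(t_i-t_j)$, where $\pi_{ij}$ exchanges $t_i$ and $t_j$. This is the average of $(\partial_i-\partial_j)\varphi$ over the segment from $t$ to $\pi_{ij}t$. By symmetry and the recursion for divided differences, for distinct $t_0,\dots,t_3$,
\[
\Big|\sum_{i=0}^3\frac{\partial_i\cF}{\prod_{0\le j\le3,\,j\ne i}(t_i-t_j)}\Big|
=|\mathsf D_{23}\mathsf D_{12}\mathsf D_{01}\partial_0\cF|\le8\Theta .
\]
Set $t_0=0$, so that the term $i=0$ vanishes. On $\{t_1>t_2>t_3>0\}$ the vector field
\[
\mathsf V=\sum_{i=1}^3\frac{\partial_i}{t_i\prod_{1\le j\le3,\,j\ne i}(t_i-t_j)}
\]
therefore satisfies $|\mathsf V\cF|\le8\Theta$. By Lagrange interpolation, $\mathsf VP_2=\mathsf VP_3=0$ and $\mathsf VP_4=4$. Its components have signs $+,-,+$.

Consider the set of $t'\in[0,\bar t\,]^n$ that have the same $P_2,P_3$ as $t$ and satisfy
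\[
|\cF(0,t')-\cF(0,t)|\le2\Theta\big(P_4(t)-P_4(t')\big).
\]
This set is compact and contains $t$. Let $t^\flat$ minimize $P_4$ on it. Suppose that $t^\flat$ has three entries $t_1>t_2\ge t_3>0$. By the implicit function theorem we can decrease $t_3$ slightly and adjust $t_1,t_2$ so as to preserve $P_2$ and $P_3$. The three entries are then strictly ordered, because $\mathrm dt_2/\mathrm dt_3=-1$ if $t_2=t_3$. So they move in the direction $-\mathsf V$. This motion stays in the set and decreases $P_4$, which is a contradiction. Hence $t^\flat$ has the stated form, and the bound follows from $P_4(t^\flat)\ge P_3^2/P_2$.

If there are $r$ equal entries and one more entry that is $u\in[0,1)$ times as large, then $P_2^3/P_3^2=(r+u^2)^3/(r+u^3)^2$. This increases strictly from $r$ to $r+1$ as $u$ goes from $0$ to $1$, which proves the remaining claims.
\end{proof}

Finally we collect the facts about the GOE that we use. Let $m_N$ be the Stieltjes transform of the empirical spectral distribution of $W_N/\sqrt N$, and let $m_{\rm sc}$ be that of the semicircle law.

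\begin{lemma}\label{lem_GOE}
(1) For every $q\ge1$ we have $\E|m_N(z)-m_{\rm sc}(z)|^q\le C_q(N\im z)^{-q}$, provided that $N^{-1}\le\im z\le c$ and $|\re z|\le2+\im z$.

(2) The limit $\sP_\infty$ exists and is continuous. The function $F_1$ is Lipschitz, $1-F_1(x)\le Ce^{-x}$, and $\log F_1(-x)\sim-x^3/24$ as $x\to+\infty$.

(3) For $k=1$ we have $\sup_x|\sP_N(x)-F_1(-x)|\le CN^{-1/5}$.
\end{lemma}
\begin{proof}
Part (1) is the optimal local law of \cite{BMP}. Part (2) is classical; see \cite{TW,RRV}. Part (3) follows from the rate $N^{-2/9+\ro(1)}$ proved in \cite{Bourgade}.
\end{proof}

\section{Main technical proofs}\label{sec_proofs}

Let $\eps>0$ be sufficiently small and let $0<\delta\le\sqrt\eps$. Put
\begin{equation}\label{eq_scales}
R=\eps^{-1/250},\qquad \ell=\eps^{3/16},\qquad \eta_0=\delta\ell R^{-2},\qquad \eta_1=\delta R,\qquad \Lambda=R^{7/2}\ell^{-1}.
\end{equation}
Then $\eps\Lambda^4\le\ell$ and $\eps\delta\le\eta_0$. For the moment $a\in[0,\eps\delta]^p$ and $b\in[0,\eps\delta]^n$ are arbitrary vectors of arbitrary lengths, with power sums $A_k$ and $B_k$. Let $Z$ be a $p\times n$ matrix with columns $\mathbf z_i$. A \emph{level} is a triple $(\tau,v_1,v_2)$ of real numbers with $\frac12\le\tau\le2$ and $|v_1|,|v_2|\le\delta^{-1}$. It defines the matrix
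\begin{equation}\label{eq_L}
L=\begin{pmatrix}\diag(a)^{-1}-\tau B_1-v_1&\sqrt\tau Z\\ \sqrt\tau Z^*&\tau A_1+v_2-\diag(b)^{-1}\end{pmatrix},
\end{equation}
where indices with $a_\mu=0$ or $b_i=0$ are deleted. Let $n_b$ be the number of nonzero $b_i$.

We use $L$ in two modes, indexed by $\omega\in\{0,1\}$. In mode $\omega=1$ we put $M=L$. In mode $\omega=0$ we require $\tau=1$, $v_2=0$ and $b_iA_1<1$ for all $i$, and $M$ is the Schur complement
\[
M=\diag(a)^{-1}-B_1-v_1+\sum_i\frac{b_i}{1-b_iA_1}\mathbf z_i\mathbf z_i^* .
\]
In both modes $M-t$ is the matrix at the shifted level $(\tau,v_1+t,v_2-\omega t)$. Let $G(z)=(M-z)^{-1}$. Let $G_1$ and $G_2$ be its diagonal blocks indexed by $a$ and by $b$. In mode $0$ there is no second block, and $s_2$ below is omitted. The \emph{observables} are
\begin{equation}\label{eq_obs}
\begin{gathered}
s_1=\frac{\delta}{\sqrt R}\big(\tr G_1(\ri\eta_1)-A_1\big),\qquad
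s_2=\frac{\delta}{\sqrt R}\big(\tr G_2(\ri\eta_1)+B_1\big),\\
\cN=\frac1\pi\sum_j\arccot\frac{\lambda_j(M)}{\eta_0}-\omega n_b-\frac{\eta_0}{\pi}(A_1-\omega B_1),
\end{gathered}
\end{equation}
where $\arccot$ takes values in $(0,\pi)$. The last one is a smooth substitute for $\sn(0)$, where
\[
\sn(t)=\#\{j:\lambda_j(M)<t\}-\omega n_b .
\]

Fix $k$ levels. A \emph{test} is a smooth function $\Phi$ of the observables at these levels with two properties. It is bounded together with its derivatives of order at most four. It vanishes unless every $s_1$ and $s_2$ lies in a fixed compact subset of $\Cp$. We write $\cF(a,b)=\E\Phi$. The levels are held fixed when $a$ and $b$ vary. Constants, and the required smallness of $\eps$, depend only on $k$ and $\Phi$.

\begin{proposition}\label{prop_key}
(1) Let $Z$ be standard Gaussian. Then $\cF$ is a symmetric $C^4$ function of $b$. Its partial derivatives in $b$ of order $r\le4$ are bounded by $C(\Lambda/\delta)^r$, and $\partial_{b_i}\cF=0$ when $b_i=0$. In mode $1$ the same statements hold for $a$.

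(2) In mode $1$, suppose that $A_2=B_2=1$, that $b_iA_1\le1$ for all $i$, and that $|1-\tau|A_1\le\delta^{-1}$ at each level. Then $\cF(a,b)$ changes by at most $C\ell$ if the Gaussian columns are replaced by $\sqrt p\,\mathbf u_i$.
\end{proposition}

Appending a zero coordinate does not change the model. So for Gaussian $Z$, part (1) and Lemma \ref{lem_flat} give
\begin{equation}\label{eq_step}
|\cF(a,b)-\cF(a,b^\flat)|\le C\eps\Lambda^4\le C\ell\qquad\text{if }B_2=1\text{ and }B_4-B_3^2\le\eps\delta^4 .
\end{equation}
Setting a single coordinate to zero changes $\cF$ by at most $C\eps\Lambda\le C\ell$. In mode $1$ both facts also hold for $a$.

The next lemma passes from tests to eigenvalues. Let $\sn^{(j)}$ be the counting function at the $j$th level, and let $\Omega(t)$ be the event that $\sn^{(j)}(t)<j$ for all $1\le j\le k$. We call a model \emph{tame} if, with probability $1-\rO(\ell)$, all $s_1,s_2$ at the $k$ levels and at their shifts by $\pm\ell\delta$ lie in a fixed compact subset of $\Cp$.

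\begin{lemma}\label{lem_transfer}
Consider two models with laws $\P$ and $\P'$, whose observables are computed from random symmetric matrices by \eqref{eq_obs}. Suppose that $|\E\Phi-\E'\Phi|\le C_\Phi\ell$ for every test, at the given levels and at their shifts by $\pm\ell\delta$. If the second model is tame, then so is the first, and
\[
\P'(\Omega(2\ell\delta))-C\ell\le\P(\Omega(0))\le\P'(\Omega(-2\ell\delta))+C\ell .
\]
\end{lemma}

We also need the white Wishart case, uniformly in both dimensions.

\begin{lemma}\label{lem_white}
Let $Z$ be a $p\times n$ standard Gaussian matrix with $p<n$. Put $d=\sqrt n-\sqrt p$ and $\delta^3=p^{-1/2}-n^{-1/2}$, and suppose that $p^{-1/2}\le\eps\delta$. Let $H=ZZ^*/d-d$ and $S(z)=\tr(H-z)^{-1}$. With probability $1-\rO(\ell)$, the number $\delta R^{-1/2}(S(\ri\eta_1)-\sqrt p)$ lies in a fixed compact subset of $\Cp$. Moreover, there is $N\ge\eps^{-3}$ such that, whenever $|x_j|\le\sqrt R$,
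\[
\sP_N(x+3\ell)-C\ell\le\P\big(\lambda_j(H)\ge\delta x_j,\ j\le k\big)\le\sP_N(x-3\ell)+C\ell .
\]
Here the shift is applied to every coordinate of $x$.
\end{lemma}

We first deduce the main theorem from these three statements.

\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
We may assume that $K$ is large. Take $a,b,\delta$ from Definition \ref{def_K} and put $\eps=2K^{-1/3}$. Then $a_{\max}=\eps\delta/2$. Also $\delta^2\le\eps$, since $\delta^3\le A_3\le a_{\max}$. In this proof $A_k$ and $B_k$ always refer to these original vectors.

\emph{Step 1: the levels.} For $|x|\le\sqrt R/2$ put
\[
\tau=\frac{\lambda_-}{\lambda_-+\gamma x},\qquad v_1=(1-\tau)B_1,\qquad v_2=(1-\tau)A_1 .
\]
By \eqref{eq_K}, \eqref{eq_det3} and $B_1\ge A_1\ge(\eps\delta)^{-1}$,
\begin{equation}\label{eq_tau}
(\tau^{-1}-1)(B_1-A_1)=\delta x,\qquad |\tau^{-1}-1|B_1\le\eps|x|/\delta,\qquad |\tau^{-1}-1|\le\eps^2|x| .
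\end{equation}
So this is a level, as are its shifts by $\pm\ell\delta$. The diagonal blocks of $L$ are $-B_1f\Sigma^{-1}$ and $-A_1g\diag(\xi_i^{-2})$. Take $\mathbf z_i=\sqrt p\,\mathbf u_i$. Since $A_1B_1=m$, the Schur complement of the second block is a positive multiple of $\Sigma^{-1/2}(\tau Q-\lambda_-)\Sigma^{-1/2}$. By Sylvester's law of inertia, $\sn(0)$ is the number of eigenvalues of $Q$ below $\lambda_-+\gamma x$. Using one level for each $x_j$, we see that $\Omega(0)$ is the event in \eqref{eq_joint}.

\emph{Step 2: flattening.} We work in mode $1$. First we make $Z$ Gaussian by Proposition \ref{prop_key}(2); for Gaussian directions this step is skipped. Next we replace $a$ and $b$ by $a^\flat$ and $b^\flat$, using \eqref{eq_det3} and \eqref{eq_step}. Then we delete their two exceptional entries. The total change in any test is $\rO(\ell)$.

There remain $p'=\lfloor A_3^{-2}\rfloor$ entries equal to some $a_*$, and $n'=\lfloor B_3^{-2}\rfloor$ entries equal to some $b_*$. Since $p'\le a_*^{-2}\le p'+1$, each of $1/a_*$, $p'a_*$ and $1/A_3$ equals $\sqrt{p'}+\rO(\eps\delta)$. The analogous statement holds for $b$. In particular
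\[
\delta':=(p'^{-1/2}-n'^{-1/2})^{1/3}=\delta(1+\rO(\eps^3)),\qquad p'^{-1/2}\le\eps\delta' .
\]
So Lemma \ref{lem_white} applies with $p',n',\delta'$. Let $d,H,S$ be as in that lemma. We have
\begin{equation}\label{eq_d}
\frac{\sqrt{n'}}{d}=\frac{1}{\delta'^3\sqrt{p'}}\le\frac{C\eps}{\delta^2},\qquad \frac{\delta}{d}\le C\eps^2 .
\end{equation}

\emph{Step 3: the flattened model.} For $|z|\le2\eta_1$, the diagonal blocks of the new matrix $L-z$ are $-(d+\zeta_1)I$ and $-\tau(d+\zeta_2)I$, where
\[
\zeta_1=(1-\tau)(B_1-B_3^{-1})+z+\rO(\eps\delta),\qquad
\zeta_2=(\tau^{-1}-1)(B_3^{-1}-A_1)+z/\tau+\rO(\eps\delta).
\]
By \eqref{eq_det1}, \eqref{eq_tau} and \eqref{eq_d}, we have $|\zeta_1|+|\zeta_2|\le CR\delta$ and
\[
\zeta:=\zeta_1+\zeta_2+\zeta_1\zeta_2/d=\delta x+2z+\rO(\eps\delta).
\]
For real $z$, a Schur complement shows that $\sn(z)$ is the number of eigenvalues of $H$ below $\zeta$. For $\im z=\eta_1$ it gives
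\[
\tr G_1(z)=\Big(1+\frac{\zeta_2}{d}\Big)S(\zeta),\qquad
\tau\tr G_2(z)=\Big(1+\frac{\zeta_1}{d}\Big)S(\zeta)-\frac{\sqrt{n'}+\sqrt{p'}}{1+\zeta_2/d}.
\]
Take $z=t+\ri\eta_1$ with $|t|\le\ell\delta$. Then $\zeta/\eta_1=2\ri+\ro(1)$ as $\eps\to0$. By Lemma \ref{lem_white} and the Schwarz--Pick lemma, $\delta R^{-1/2}(S(\zeta)-\sqrt{p'})$ lies in a fixed compact subset of $\Cp$ with probability $1-\rO(\ell)$. On this event $|S(\zeta)|\le C\sqrt{n'}$. Furthermore, \eqref{eq_tau} and \eqref{eq_d} give
\[
\delta\sqrt{n'}\,\big(|1-\tau|+(|\zeta_1|+|\zeta_2|)/d\big)\le CR\eps .
\]
Hence both $s_1$ and $s_2$ equal $\delta R^{-1/2}(S(\zeta)-\sqrt{p'})+\ro(1)$, and the flattened model is tame.

Lemmas \ref{lem_transfer} and \ref{lem_white} now give, for some $N\ge K/8$ and all $|x_j|\le\sqrt R/2$,
\[
\sP_N(x+C\ell)-C\ell\le\P\big(\lambda_j\ge\lambda_-+\gamma x_j,\ j\le k\big)\le\sP_N(x-C\ell)+C\ell .
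\]
With Lemma \ref{lem_GOE}(2), this proves \eqref{eq_joint}. Since $\ell\asymp K^{-1/16}$, Lemma \ref{lem_GOE}(3) gives \eqref{eq_main} for $|x|\le\sqrt R/2$. The other values of $x$ follow from monotonicity and the tail bounds for $F_1$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_iid}]
Since $|\hat a|^2\le n$, condition \eqref{eq_reg} gives $f\le(1-c_0)\sigma_p$, whatever the radii are. Thus $a_{\max}\le(c_0B_1)^{-1}\le(c_0A_1)^{-1}$, and \eqref{eq_det2} gives $K\ge c_0^3\sum_i\hat b_i^2(1-\hat b_i)$.

We have $\sum\hat b_i>p\ge c_0n$. By the law of large numbers, with probability tending to one, $g\le C$ and a positive fraction of the $\xi_i$ lie in a fixed compact subset of $(0,\infty)$. Then $K\ge cng$. On the other hand, $|\hat b|^2\le p$ implies
\[
n-p\le\sum_i(1-\hat b_i^2)\le2\sum_i\min(1,g\xi_i^{-2})\le2\max(1,ng)\cdot\frac1n\sum_i\min(n,\xi_i^{-2}).
\]
By \eqref{eq_iid} and Markov's inequality, $ng\to\infty$ in probability. We conclude by applying Theorem \ref{thm_main} conditionally on the radii.

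Dominated convergence gives $\E\min(n,\xi^{-2})=\ro(n)$ for every $\xi$. If $n-p\ge c_0n$, the last display and the law of large numbers give $g\ge c$ with probability tending to one. Then $K\asymp n$, because $K\le p$ always. In this case $a_{\max}\asymp\delta^3\asymp n^{-1/2}$, and $B_1-A_1\asymp\sqrt n$ by \eqref{eq_det3}. This gives the order of $\gamma$.
\end{proof}

\subsection{Proof of Proposition \ref{prop_key}}

\emph{Step 1: a generating function.} For $z=(z_1,z_2)$ let
\[
D(z)=\prod_{a_\mu>0}a_\mu\prod_{b_i>0}(-b_i)\,\det\big(L-\diag(z_1I,z_2I)\big),\qquad
\Psi(z)=\log D(z)+(z_1+\tau B_1)A_1-z_2B_1 .
\]
In mode $0$ the variable $z_2$ is frozen at $0$. We write $G(z)$ for $(L-\diag(z_1I,z_2I))^{-1}$ in mode $1$ and for $(M-z_1)^{-1}$ in mode $0$. Put $z^\eta=(\ri\eta,\ri\omega\eta)$.

The function $D$ is a polynomial in $(a,b,z)$, and it does not vanish at $z^\eta$. The observable $\cN$ is continuous when a coordinate of $a$ or $b$ tends to zero: in mode $1$ one eigenvalue tends to $+\infty$ or to $-\infty$, respectively. For a continuous branch of the logarithm we then have
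\begin{equation}\label{eq_gen}
\cN=-\frac1\pi\im\Psi(z^{\eta_0}),\qquad s_j=-\frac{\delta}{\sqrt R}\,\partial_{z_j}\Psi(z^{\eta_1}).
\end{equation}
So the observables are smooth in $b$, and in mode $1$ also in $a$.

Let $\cI$ be a set of at most four column indices, and let $Z_\cI$ be the corresponding columns. A circle marks the objects obtained from $L$ by deleting the indices $\cI$ and leaving all other entries, as well as $A_1$ and $B_1$, unchanged. These objects are independent of $Z_\cI$. Define
\[
\Xi(z)=\tau\big(Z_\cI^*G_1^\circ(z)Z_\cI-A_1\big)-v_2+z_2 .
\]
Let $h$ be a vector supported on $\cI$, and put $z'=(z_1+\tau\sum h_i,z_2)$. The Schur complement formula gives
\begin{equation}\label{eq_schur}
\begin{split}
\Psi(z)\big|_{b+h}={}&\big[\log D^\circ(z')+z_1'A_1-z_2B_1\big]+\tau A_1B_1-z_2\sum_ih_i\\
&+\log\det\big(I+\diag(b_\cI+h)\,\Xi(z')\big).
\end{split}
\end{equation}

\emph{Step 2: bounds for the minor.} The matrix $G-G^\circ$, with zeros inserted for deleted indices, has rank at most four. At $\ri\eta_1$ its norm is at most $2/\eta_1$. Hence $|s_j-s_j^\circ|\le8R^{-3/2}$. It follows that $\Phi$ and its derivatives vanish unless $|s^\circ_j|\le C$ and $\im s_j^\circ\ge c$ at every level. We condition on the columns outside $\cI$ and assume these bounds. All moments below are taken over $Z_\cI$, whose columns may be Gaussian or uniform on the sphere of radius $\sqrt p$. Only finitely many moments are needed.

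Let $\eta\in\{\eta_0,\eta_1\}$. The Ward identity at $\ri\eta_1$ and the spectral theorem give
\[
\|G^\circ(z^\eta)\|_F^2\le CR^{3/2}\eta^{-2},\qquad \|G^\circ(z^\eta)-G^\circ(z^{\eta_1})\|_{\rm tr}\le CR^{3/2}\eta^{-1},
\]
for the Frobenius and trace norms. Let $\mathcal P$ be the polydisc $|z_1-\ri\eta|\le\eta/2$, $|z_2-\ri\omega\eta|\le\omega\eta/2$. For $z\in\mathcal P$, a Neumann series gives $G^\circ(z)-G^\circ(z^\eta)=G^\circ(z^\eta)YG^\circ(z^\eta)$ with $\|Y\|\le\eta$. Therefore
\begin{equation}\label{eq_traces}
|\tr G_1^\circ(z)-A_1|+\omega|\tr G_2^\circ(z)+B_1|\le CR^{3/2}/\eta,\qquad z\in\mathcal P .
\end{equation}
We use the standard bound $\|\mathbf z_i^*X\mathbf z_j-\mathbf 1_{i=j}\tr X\|_{L^q}\le C_q\|X\|_F$ at the point $z^\eta$. The variation of $\Xi$ over $\mathcal P$ is at most $2\eta\|G^\circ(z^\eta)Z_\cI\|^2+\eta$, where $Z_\cI$ is padded with zeros. Also $|v_2|+\eta\le CR^{3/2}/\eta$. Thus
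\begin{equation}\label{eq_U}
U:=R^{3/2}/\eta+\sup_{\mathcal P}\|\Xi\|\qquad\text{satisfies}\qquad\|U\|_{L^q}\le C_qR^{3/2}/\eta\le C_q\Lambda/\delta .
\end{equation}

\emph{Step 3: the inverse.} We claim that
\begin{equation}\label{eq_Gamma}
\Gamma:=1+\big\|(I+\diag(b_\cI)\Xi(z^\eta))^{-1}\big\|\qquad\text{satisfies}\qquad\|\Gamma\|_{L^q}\le C_q .
\end{equation}
We have $\Gamma\le3$ unless $\eps\delta U>1/2$. By \eqref{eq_U} and $\eps\Lambda\le\eps^{3/4}$, this event has probability at most $C_r\eps^r$ for every $r$. So a bound of order $\eps^{-1}$ on the moments of $\Gamma$ suffices.

Let $\mu$ be the smallest eigenvalue of $\tau Z_\cI^*(\im G_1^\circ(z^\eta))Z_\cI$, so that $\im\Xi(z^\eta)\ge\mu$. If $(I+\diag(b_\cI)\Xi)\psi=\varphi$, we take the inner product with $\Xi\psi$ and then the imaginary part. This gives $\mu|\psi|^2\le U|\psi||\varphi|$, and hence
\begin{equation}\label{eq_crude}
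\Gamma\le1+U/\mu .
\end{equation}
The matrix $X=\eta_1\im G_1^\circ(z^{\eta_1})$ satisfies $0\le X\le I$ and $\tr X\ge cR^{3/2}$, and $\im G_1^\circ(z^\eta)\ge\eta\eta_1^{-2}X$. For any fixed $r$ and small $\eps$, the matrix $X$ therefore dominates a convex combination of projections of rank $r$. The map $X\mapsto\lambda_1(Z_\cI^*XZ_\cI)^{-q}$ is convex and decreasing. For a projection of rank $r=r(q)$ and Gaussian columns, its expectation is a finite moment of an inverse Wishart matrix of size at most four. Spherical columns are Gaussian columns divided by factors with bounded moments, so the same bound holds for them. We obtain $\|\mu^{-1}\|_{L^q}\le C_q\eta_1^2/\eta$. Then $\|U/\mu\|_{L^q}\le C_qR^{1/2}\Lambda^2\le C_q\eps^{-1}$, and \eqref{eq_Gamma} follows.

\emph{Step 4: proof of (1).} Let $\rho=c/(\Gamma U)$ with $c$ small, so that $\rho\le c\eta$. Let $h$ and $z-z^\eta$ be complex, with entries bounded by $\rho$. By \eqref{eq_traces}, the first line of \eqref{eq_schur} varies by $\rO(1)$. By Cauchy's estimate and $b_i\le\eps\delta\le\eta$,
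\[
\big\|\diag(b_\cI+h)\Xi(z')-\diag(b_\cI)\Xi(z^\eta)\big\|\le\rho U+C\eps\delta U\rho/\eta\le\frac{1}{2\Gamma}.
\]
So the second line of \eqref{eq_schur} is analytic and also varies by $\rO(1)$. By \eqref{eq_gen} and Cauchy's estimate, every derivative $\partial^r$ of order $1\le r\le4$ in $b_\cI$ satisfies
\[
|\partial^r\cN|\le C(\Gamma U)^r\big|_{\eta=\eta_0},\qquad
|\partial^rs_j|\le C\frac{\delta}{\sqrt R}(\Gamma U)^{r+1}\big|_{\eta=\eta_1}.
\]
Since $R^{3/2}/\eta_1=\sqrt R/\delta$, both right sides have $L^q$ norm at most $C_q(\Lambda/\delta)^r$. The chain rule and H\"older's inequality give the same bound for $\partial^r\Phi$. These bounds are uniform in $b$, so we may differentiate under the expectation. The symmetry of $\cF$ holds because the columns are i.i.d.

If $b_i=0$, then \eqref{eq_schur} with $\cI=\{i\}$ gives
\[
\partial_{b_i}\Psi=\tau\big(\mathbf z_i^*G_1\mathbf z_i-\tr G_1\big)-v_2 .
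\]
The real constant $v_2$ does not contribute to \eqref{eq_gen}. The rest has mean zero over $\mathbf z_i$, and the observables at $b_i=0$ do not depend on $\mathbf z_i$. Hence $\partial_{b_i}\cF=0$.

In mode $1$, the matrix $-L$ with its blocks exchanged has the form \eqref{eq_L}, with $(a,b,v_1,v_2,Z)$ replaced by $(b,a,v_2,v_1,-Z^*)$. Its observables $(s_1,s_2,\cN)$ are $(-\bar s_2,-\bar s_1,-\cN)$. So the statements about $a$ follow from those about $b$.

\emph{Step 5: proof of (2).} A Gaussian column has the form $\sqrt{1+\kappa}\,\mathbf z$, where $\mathbf z=\sqrt p\,\mathbf u_i$ and $1+\kappa$ is an independent $\chi^2_p/p$ variable. We replace one column at a time. Take $\cI=\{i\}$, define $\Xi,U,\mu$ using $\mathbf z$, and regard $\kappa>-1$ as a parameter. Let $\Xi'=\tau\mathbf z^*G_1^\circ\mathbf z-A_1$. By assumption, $|\Xi'|\le CU$ on $\mathcal P$. The only term of $\Psi$ that depends on $\kappa$ is
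\[
\log\big(1+b_i(\Xi+\kappa\tau\mathbf z^*G_1^\circ\mathbf z)\big)=\log(1+\kappa b_iA_1)+\log(1+u),\qquad
u=\frac{b_i(\Xi+\kappa\Xi')}{1+\kappa b_iA_1}.
\]
The first logarithm on the right is real and independent of $z$, so it does not contribute to \eqref{eq_gen}.

Put $\varsigma=(1+\kappa)+(1+\kappa)^{-1}$. Since $b_iA_1\le1$, we have $1+\kappa b_iA_1\ge\varsigma^{-1}$. On $\mathcal P$ this gives
\[
|u|+|\partial_\kappa u|\le C\varsigma^2b_iU,\qquad |\partial_\kappa^2u|\le C\varsigma^3b_i^2A_1U .
\]
At $z^\eta$ we have $\im(\Xi+\kappa\Xi')\ge\mu/\varsigma$. As in \eqref{eq_crude}, $|1+u|^{-1}\le C\varsigma^2U/\mu$. Also $|1+u|^{-1}\le2$ unless $C\varsigma^2\eps\delta U>1/2$. So, as in Step 3, each of the required moments of $|1+u|^{-1}$ is at most $C\varsigma^C$. By Cauchy's estimate, applying $\delta R^{-1/2}\partial_{z_j}$ at $z^{\eta_1}$ preserves the bounds on $u$, $\partial_\kappa u$ and $\partial_\kappa^2u$. The chain rule now yields
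\[
\E_{\mathbf z}|\partial_\kappa^2\Phi|\le C\varsigma^Cb_i^2\big(A_1\Lambda/\delta+\Lambda^2/\delta^2\big).
\]
From $A_2=1$ we get $(\eps\delta)^{-1}\le A_1\le\sqrt p$. In particular $p$ is large, so $\E\kappa^2\varsigma^C\le C/p$. Since $\E\kappa=0$, Taylor's formula and $B_2=1$ bound the total change by
\[
\frac Cp\Big(\frac{A_1\Lambda}{\delta}+\frac{\Lambda^2}{\delta^2}\Big)\le C(\eps\Lambda+\eps^2\Lambda^2)\le C\ell .
\]
This proves the proposition.\qed

\subsection{Proofs of Lemmas \ref{lem_transfer} and \ref{lem_white}}

\begin{proof}[\bf Proof of Lemma \ref{lem_transfer}]
We first show that $|s_1|+\omega|s_2|\le C$ implies
\begin{equation}\label{eq_sandwich}
\sn(-\ell\delta)-\tfrac14\le\cN\le\sn(\ell\delta)+\tfrac14 .
\end{equation}
Let
\[
\varphi(\lambda)=\frac1\pi\arccot\frac{\lambda}{\eta_0}-\frac{\eta_0}{\pi}\frac{\lambda}{\lambda^2+\eta_1^2},\qquad
w(\lambda)=\frac{\eta_1^2}{\lambda^2+\eta_1^2}.
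\]
By \eqref{eq_obs}, $\cN=\sum_j\varphi(\lambda_j(M))-\omega n_b+\rO(R^{-3/2})$ and $\sum_jw(\lambda_j(M))\le CR^{3/2}$. For $|\lambda|\ge\ell\delta$,
\[
|\varphi(\lambda)-\mathbf 1_{\lambda<0}|\le\frac{\eta_0^3}{|\lambda|^3}+\frac{\eta_0}{|\lambda|}w(\lambda)\le CR^{-2}w(\lambda).
\]
For $|\lambda|<\ell\delta$, the value $\varphi(\lambda)$ is within $CR^{-2}w(\lambda)$ of $[0,1]$. The total error is $\rO(R^{-1/2})$, which proves \eqref{eq_sandwich}.

Let $\chi$ be a product of smooth cutoffs in all the $s_1,s_2$. Each cutoff takes values in $[0,1]$, is compactly supported in $\Cp$, and equals one on the compact set given by tameness. The test $\chi$ shows that $\E\chi=1-\rO(\ell)$, so the first model is tame. Let $\phi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-\frac34]$ and to $0$ on $[-\frac14,\infty)$. Let $\Phi_\pm$ be the test $\chi\prod_j\phi(\cN^{(j)}-j)$ evaluated for the matrices $M\mp\ell\delta$, and let $\chi_\pm$ be its first factor. By \eqref{eq_sandwich},
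\[
\chi_+\mathbf 1_{\Omega(2\ell\delta)}\le\Phi_+\le\mathbf 1_{\Omega(0)},\qquad
\chi_-\mathbf 1_{\Omega(0)}\le\Phi_-\le\mathbf 1_{\Omega(-2\ell\delta)} .
\]
Taking expectations in the two models gives the claim.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem_white}]
We use mode $0$, with $a_\mu=p^{-1/2}$, $b_i=n^{-1/2}$ and levels $(1,\delta x_j,0)$. Then $M=H-\delta x_j$. Let $K_0=\delta^3p^{3/2}\in[\eps^{-3},p)$ and $N=\lfloor K_0\rfloor+1\le p$.

We keep $p$ and $n$ fixed and let $J$ be a large integer. We construct $b'=p^{-1/2}\theta$ with the same $B_2$ and $B_3$ as $b$; this means that $\sum\theta_i^2=p$ and $\sum\theta_i^3=p-K_0$. Let $\theta$ have $p-N$ entries $1-1/J$, one entry $\theta'$, and $J$ entries $\theta''$. The two equations become
\[
\theta'^2+J\theta''^2=N+\rO_p(J^{-1}),\qquad \theta'^3+J\theta''^3=N-K_0+\rO_p(J^{-1}),
\]
where $0<N-K_0\le1$. Let the first equation determine $\theta''$. The left side of the second is $\rO_p(J^{-1/2})$ at $\theta'=0$, and it is at least $1+J^{-1/2}$ at $\theta'=1$. So there is a solution with $0<\theta'<1$.

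All entries of $b'$ are smaller than $A_1^{-1}=p^{-1/2}$, and
\[
P_4(b')-P_3(b')^2\le\sum_ib_i'^2(p^{-1/2}-b_i')^2\le p^{-1/2}\delta^3\le\eps\delta^4 .
\]
By Lemma \ref{lem_flat}, the flattening of $b'$ is $b$, up to zeros. So by \eqref{eq_step} we may replace $b$ by $b'$, and then delete the entry $\theta'$, at a cost $\rO(\ell)$ that is uniform in $J$. After this, $\sqrt p\,H$ has been replaced by
\[
N+\frac{p-N}{J}+(J-1)\sum_{i\le p-N}\mathbf z_i\mathbf z_i^*+\sum_{i=1}^J\Big(\frac{\theta''}{1-\theta''}\tilde{\mathbf z}_i\tilde{\mathbf z}_i^*-\theta''\Big),
\]
where $\mathbf z_i$ and $\tilde{\mathbf z}_i$ are independent standard Gaussian vectors.

Let $J\to\infty$ along a subsequence on which $J\theta''^2\to t\in[N-1,N]$. By the central limit theorem, the last sum converges in law to $t+\sqrt t\,W_p$. The preceding sum sends $p-N$ eigenvalues to $+\infty$. The other eigenvalues converge to those of the compression to the orthogonal complement of $\mathbf z_1,\dots,\mathbf z_{p-N}$. Hence the observables converge in law to those obtained from \eqref{eq_obs}, still with $A_1=\sqrt p$, when $H$ is replaced by
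\[
H'=p^{-1/2}\big(N+t+\sqrt t\,W_N\big).
\]
Its eigenvalues satisfy
\[
\lambda_j(H')/\delta=(1+\rO(N^{-1}))\,N^{1/6}\big(\lambda_j(W_N)+2\sqrt N\big)+\rO(N^{-1}).
\]
At the level $(1,\delta x,0)$ with $|x|\le2\sqrt R$, we have
\[
s_1=R^{-1/2}K_0^{1/3}\big(\sqrt{N/t}\;m_N(z)-1\big),\qquad z=-2+(x+\ri R)N^{-2/3}(1+\rO(N^{-1})).
\]
Now $m_{\rm sc}(z)=1+\ri\sqrt{z+2}+\rO(|z+2|)$. By Lemma \ref{lem_GOE}(1), $|m_N(z)-m_{\rm sc}(z)|\le N^{-1/3}$ with probability $1-\rO(R^{-q})$ for every $q$. Thus $s_1=e^{3\pi\ri/4}+\ro(1)$ with probability $1-\rO(\ell)$, and the model $H'$ is tame. Both claims now follow from Lemma \ref{lem_transfer}.
\end{proof}

\appendix

\section{Proof of the classification}\label{sec_app}

\subsection{Convergence and a tail bound}

Put $\mathbf h_i=\sqrt p\,\mathbf u_i$. Let $\se_1^{(q)}\le\dots\le\se_q^{(q)}$ be the eigenvalues of $qZZ^*$, where $Z$ is a $q\times(q+|\nu|)$ standard Gaussian matrix. Let $\tilde Z$ be obtained from $Z$ by adding $J\ge2$ Gaussian columns. By interlacing and the formula for the mean of an inverse Wishart matrix,
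\begin{equation}\label{eq_tail}
\E\sum_{k>J}1/\se_k^{(q)}\le q^{-1}\E\tr(\tilde Z\tilde Z^*)^{-1}\le(J-1)^{-1}.
\end{equation}
Together with the finite-dimensional convergence proved in \cite{RR}, this shows that $(1/\se_k^{(q)})_k$ converges to $(1/\se_k)_k$ in law in $\ell^1$.

We now check Definition \ref{def_hard}. If $\nu>0$, the $\nu\times\nu$ corner of $\cA$ is almost surely invertible, since $\rk\alpha>\nu$. The diagonal entries of $\cA^\nu$ have bounded means, so $(\cA^\nu_{jk}/\sqrt{\se_j\se_k})$ is a nonnegative trace class operator. It is nonzero if $\nu\ge0$. Thus $\cE$ is never empty, and $\mathcal R=(I+\cE)^{-1}$ is trace class. We pad $\mathcal R$ with zeros if $\cE$ is finite. The entries of $\cB$ have bounded second moments, so $\mathcal K=\mathcal R^{1/2}\cB\mathcal R^{1/2}$ is Hilbert--Schmidt. Approximating $\mathcal K$ by a finite corner, we see that $I+\mathcal K+(t-1)\mathcal R\ge\frac12$ for all sufficiently large $t$, depending on the realization. The form sum is the operator with compact resolvent
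\begin{equation}\label{eq_resolvent}
(\cE+\cB+t)^{-1}=\mathcal R^{1/2}\big(I+\mathcal K+(t-1)\mathcal R\big)^{-1}\mathcal R^{1/2}.
\end{equation}
In particular, $\sL_1$ is finite.

\begin{proposition}\label{prop_hard}
Let $(\nu,\alpha,\beta)$ be admissible. Let $p\to\infty$, let $n\ge p+\nu$, and let $w_1,\dots,w_n>0$. Suppose that the decreasing rearrangements of $(w_i^{-1})_{i\le p+\nu}$ and $(w_i)_{i>p+\nu}$, padded with zeros, converge coordinatewise to $(\alpha_j)_{j\ge1}$ and $(\beta_j)_{j\ge1}$. Suppose also that
\[
\sum_{i\le p+\nu}w_i^{-1}\to\sum_{j\ge0}\alpha_j,\qquad \sum_{i>p+\nu}w_i^2\to\sum_{j\ge0}\beta_j^2 .
\]
Then the eigenvalues of $\sum_iw_i\mathbf h_i\mathbf h_i^*-\sum_{i>p+\nu}w_i$ converge to $(\sL_j)$ in finite-dimensional distributions.
\end{proposition}
\begin{proof}
Let $\cE_p$ be the diagonal matrix of eigenvalues of $\sum_{i\le p+\nu}w_i\mathbf h_i\mathbf h_i^*$. Replacing these $p+\nu$ vectors by Gaussian vectors with the same directions multiplies each eigenvalue by $1+\ro(1)$, uniformly and in probability. So for the limit of $\cE_p$ we may take them Gaussian.

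Let $q=\min(p,p+\nu)$. In the singular value decomposition of the Gaussian matrix, the right factor is a Haar orthogonal matrix $O$ of size $p+\nu$, independent of $\se^{(q)}$. Let $\cA_p=qO^*\diag(w_i^{-1})_{i\le p+\nu}\,O$. The inverse of a principal block of a positive definite matrix is a Schur complement in the inverse of that matrix. Hence the reciprocals of the positive entries of $\cE_p$ are the eigenvalues of
\[
\Big((\cA_p^\nu)_{jk}\big/\sqrt{\se_j^{(q)}\se_k^{(q)}}\Big)_{j,k\le q}.
\]
The first $J$ columns of $O$ have the law of $Y(Y^*Y)^{-1/2}$ with $Y$ Gaussian, and $Y^*Y/q\to I$. So finite corners of $\cA_p$ converge in law to those of $\cA$, and the same holds for $\cA_p^\nu$ and $\cA^\nu$. The diagonal entries of $\cA^\nu_p$ have bounded means. By \eqref{eq_tail}, the displayed nonnegative matrices converge in law in trace norm. Therefore $\mathcal R_p=(I+\cE_p)^{-1}$ converges to $\mathcal R$ in law in trace norm.

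Write $\cB_p=\sum_{i>p+\nu}w_i(\mathbf h_i\mathbf h_i^*-I)$ in the eigenbasis that defines $\cE_p$. By rotational invariance, it keeps its law and is independent of $\cE_p$. Its entries have bounded second moments. Finitely many coordinates of $\mathbf h_i$ converge, with all moments, to independent Gaussian variables. By the central limit theorem, finite corners of $\cB_p$ thus converge to those of $\cB$. It follows that $\mathcal R_p^{1/2}\cB_p\mathcal R_p^{1/2}$ converges to $\mathcal K$ in law in Hilbert--Schmidt norm, jointly with $\mathcal R_p$. By Skorokhod's theorem we may assume that this convergence is almost sure. Then the resolvents \eqref{eq_resolvent} converge in norm for large $t$, and so do their eigenvalues.
\end{proof}

\begin{lemma}\label{lem_lower}
For every admissible triple there is $C$ such that $\P(\sL_1>x)\ge e^{-Cx^2}$ for all large $x$.
\end{lemma}
\begin{proof}
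Let $J$ be a large integer. The density of $\se^{(q)}$ at a point $(e_k)$ is proportional to
\[
\prod_{j<k}|e_j-e_k|\prod_ke_k^{(|\nu|-1)/2}\exp\big(-e_k/(2q)\big).
\]
By \eqref{eq_tail} and tightness, the set where $\sum_k1/e_k\le C$ and $\sum_{k>J}1/e_k\le C/J$ has probability at least $1/2$. On this set, adding $J^2$ to every coordinate multiplies the density by at least $\exp(-J^2(1+\sum1/e_k)/2)\ge e^{-CJ^2}$. The shifted points satisfy $\sum_k1/e_k\le C/J$. We let $q\to\infty$ and apply Markov's inequality to the diagonal of $\cA^\nu$. This shows that, with probability at least $e^{-CJ^2}$, the positive part $\cE_+$ of $\cE$ satisfies $\tr\cE_+^{-1}\le C/J$. We fix such an $\cE$.

Let $r=\max(-\nu,0)$. Split $\cB$ into blocks $\cB_{00},\cB_{0+},\cB_{++}$ according to $\cE=0_r\oplus\cE_+$. If $r>0$, we condition on one more event of probability at least $e^{-CJ^2}$. When $\beta_0>0$, this is the event $\beta_0W_r\ge2J$. Otherwise $\beta_r>0$, and we require that, for each $j\le r$, the first $r$ coordinates of $\tilde{\mathbf g}_j$ lie within distance one of $\sqrt{3J/\beta_r}$ times the $j$th basis vector.

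Under this conditioning, $\cB_{00}\ge J$ with probability tending to one. The entries of $\cB_{0+}$ have second moments $\rO(J)$, and those of $\cB_{++}$ have second moments $\rO(1)$. So with conditional probability at least $1/2$,
\[
\cB_{00}\ge J,\qquad \|\cB_{0+}\cE_+^{-1/2}\|\le C,\qquad \|\cE_+^{-1/2}\cB_{++}\cE_+^{-1/2}\|\le C/J .
\]
The quadratic form of $\cE+\cB$ at $\psi=(\psi_0,\psi_+)$ is then at least
\[
J|\psi_0|^2-2C|\psi_0||\cE_+^{1/2}\psi_+|+\tfrac12|\cE_+^{1/2}\psi_+|^2\ge cJ|\psi|^2 .
\]
Hence $\sL_1\ge cJ$ with probability at least $e^{-CJ^2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_class}}

Suppose that $K$ is bounded. Passing to a subsequence, we may assume that $K$ converges, and that either $n>p$ throughout or $n=p$ throughout.

If $n>p$, let $w_i=\xi_i^2/g$, arranged in decreasing order. Then $(p/g)Q=\sum w_i\mathbf h_i\mathbf h_i^*$ and $\hat b_i=w_i/(1+w_i)$. Let $p+\nu$ be the number of indices with $w_i\ge1$. By \eqref{eq_null},
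\begin{equation}\label{eq_index}
K\asymp\sum_{i\le p+\nu}w_i^{-1}+\sum_{i>p+\nu}w_i^2,\qquad
\nu=\sum_{i\le p+\nu}(1-\hat b_i^2)-\sum_{i>p+\nu}\hat b_i^2 .
\end{equation}
The terms of the last two sums are comparable to $w_i^{-1}$ and $w_i^2$, respectively, so $|\nu|\le CK$. Along a further subsequence, $\nu$ is constant and the convergence hypotheses of Proposition \ref{prop_hard} hold for some $\alpha$ and $\beta$.

Suppose first that $\lim K>0$. We check admissibility. If $\nu\ge0$, the sum $\sum_{i\le p+\nu}(1-\hat b_i^2)$ is at least $\max(\nu,cK)$. Each of its terms is at most $3/4$, so its upper limit is at most $\frac34\rk\alpha$. Hence $\rk\alpha>\nu$. If $\nu<0$, the sum $\sum_{i>p+\nu}\hat b_i^2$ is at least $-\nu$, and its upper limit is at most $\frac14\rk\beta$. Hence $\rk\beta\ge-\nu$. In each case the other condition is automatic.

Suppose next that $K\to0$. If $n>p$, then \eqref{eq_index} shows that $\nu=0$ eventually and that both sums on its left tend to zero. If $n=p$, take $\nu=0$ and $w_i=\xi_i^2$. In both cases we multiply all the weights by $\sum_{i\le p}w_i^{-1}$. Along a subsequence, the hypotheses of Proposition \ref{prop_hard} then hold with $\nu=0$, $\sum_{j\ge0}\alpha_j=1$ and $\beta=0$. This triple is admissible. In all cases, Proposition \ref{prop_hard} gives the convergence in part (1).

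By Lemma \ref{lem_lower}, $\sL_1$ is not constant. By the same lemma and $\log F_1(-x)\sim-x^3/24$, no change of location and scale turns it into the reflected TW law. The convergence of types theorem therefore rules out a TW limit along any subsequence on which $K$ is bounded. Together with Theorem \ref{thm_main}, this proves part (2).

Finally, let an admissible triple be given. Take $w_i^{-1}=\alpha_i+\alpha_0/p+p^{-2}$ for $i\le p+\nu$. Take as the remaining weights $\beta_j+p^{-2}$ for $1\le j\le p$, together with $p$ copies of $\beta_0/\sqrt p+p^{-2}$. With $\xi_i^2=w_i$, Proposition \ref{prop_hard} gives the limit $(\sL_j)$. By Theorem \ref{thm_main} and the previous paragraph, $K$ is bounded for this sequence. This completes part (1). The last assertion follows from the convergence of types theorem, since every sequence has a subsequence on which $K$ is either bounded or divergent.\qed

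\end{document}
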